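# Square Root Lasso for Function Recovery – A Short Proof via Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, self-contained proof of the theorem of Moeller, Pozharska and T. Ullrich on the recovery of multivariate periodic functions from random samples by square root Lasso. The sample size, success probability and error bound are those of the original statement. The proof uses no restricted isometry property, no null space property and no chaining. The main observation is that the decoder only needs a one-sided norm comparison in which a constant factor may be lost. We obtain it by integrating a single inequality between distribution functions, which follows from Hoeffding's inequality and a union bound. In the last part we show, by a second short argument, that one logarithmic factor in the sample size can be dropped.

**Keywords:** Sampling recovery, Square root Lasso, One-sided discretization, Maurey's empirical method, Best $n$-term trigonometric approximation

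## 1 Introduction

In this paper we revisit the recovery guarantee for *square root Lasso* (`rLasso`) due to Moeller, Pozharska, T. Ullrich [15, Theorem 3]. Let $D=(2d+1)M$ and draw $m\ge\alpha\cdot d\cdot n\cdot(\log(n+1))^2\cdot\log(D+1)$ random grid points $\mathbf X$. The guarantee says that, with high probability, the decoder with parameter $\lambda=\kappa\sqrt n$ satisfies

$$\|f-R_{m,\lambda}(f;\mathbf X)\|_{L_q}\le Cn^{1/2-1/q}\Big(\sigma_n(f;\mathcal T^d)_{L_\infty}+E_{[-M,M]^d\cap\mathbb Z^d}(f;\mathcal T^d)_{L_\infty}\Big)\tag{1}$$

for all $f\in C(\mathbb T^d)$ and $2\le q\le\infty$, with universal constants. We reprove it as Theorem 3 below.

The proof in [15] imports the restricted isometry property (RIP) of subsampled Fourier matrices from Haviv, Regev [9], who build on Bourgain [4]. It derives the robust null space property from the RIP and then imports the analysis of (`rLasso`) by H. Petersen, P. Jung [16]. Recent treatments also rest on such results, see Krieg, M. Ullrich [13] and Adcock, Brugiapaglia, Gupta [1]. Most of the work lies in the RIP, where $|h|^2$ has to be approximated up to a factor close to one. For this purpose the domain is cut in [9] into disjoint bands, each defined through a chain of approximants of $h$ at all coarser scales. Brugiapaglia, Dirksen, H.C. Jung, Rauhut [5] give a version based on generic chaining.

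We replace this route by a direct proof of the inequality

$$8\sqrt n\,\|h\|_{L_2(\mu)}\le\|h\|_{\mathcal A}+\lambda\|h\|_{\mathbf X},\qquad h\in\mathcal T([-D,D]^d).\tag{2}$$

Here $\mu$ is the sampling measure, $\|\cdot\|_{\mathcal A}$ the Wiener norm and $\|\cdot\|_{\mathbf X}$ the empirical $L_2$-norm. The right-hand side is the (`rLasso`) objective for zero data, which is why the error bound follows in a few lines. Since a constant in front of $\|h\|_{\mathbf X}$ only affects $\kappa$, we can work with the overlapping level sets $\{|h|>t\}$ instead of bands. Each level is treated on its own with one random approximant, and an integral over $t$ takes the place of the chain.

Inequalities like (2) are known, see [9, Theorem 3.1] and [5, Theorem 1.1]. Our contribution is the short proof, which combines several earlier ideas. The approximants come from Maurey's empirical method [17], with accuracy matched to the level as in [9]. At a fixed level we follow the margin argument of Schapire, Freund, Bartlett, Lee [18]. Bounding an empirical norm from below through its distribution function is an idea found in Koltchinskii, Mendelson [12]. The deterministic step is the usual basic inequality for Lasso-type estimators [2,3].

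Finally, Burstein, Iosevich, Krause [6] recently removed one factor $\log n$ from the RIP bound for flat unitary matrices. They run an entropic descent through all scales and count its correction histories. In Section 4 we obtain the same saving for (1), with an explicit minimization in place of the descent. The proof of Theorem 3 does not depend on that section.

*Notation.* We write $\mathbb T^d$ for the torus $[0,1]^d$ and $e_{\mathbf k}(\mathbf x)=\exp(2\pi\mathrm i\,\mathbf k\cdot\mathbf x)$. Logarithms are natural, and $L_q$ refers to Lebesgue measure unless another measure is named. The span of the $e_{\mathbf k}$ with $\mathbf k\in Q\cap\mathbb Z^d$ is $\mathcal T(Q)$, and $\|h\|_{\mathcal A}=\sum_{\mathbf k}|\hat h(\mathbf k)|$. For nodes $\mathbf X=(\mathbf x^1,\dots,\mathbf x^m)$ we put $\mu_{\mathbf X}=\frac1m\sum_{i=1}^m\delta_{\mathbf x^i}$ and $\|h\|_{\mathbf X}=\|h\|_{L_2(\mu_{\mathbf X})}$. Throughout, $d,M,n\in\mathbb N$, $D=(2d+1)M$ and $N=(2D+1)^d$.

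## 2 Best *n*-term Approximation inside a Cube

Let $\Sigma_n$ be the set of linear combinations of at most $n$ elements of $\mathcal T^d=\{e_{\mathbf k}:\mathbf k\in\mathbb Z^d\}$. The two quantities in (1) are

$$\sigma_n(f;\mathcal T^d)_{L_\infty}=\inf_{s\in\Sigma_n}\|f-s\|_{L_\infty},\qquad E_{[-M,M]^d\cap\mathbb Z^d}(f;\mathcal T^d)_{L_\infty}=\inf_{p\in\mathcal T([-M,M]^d)}\|f-p\|_{L_\infty}.$$

Together they control approximation from $\Sigma_n^\circ:=\Sigma_n\cap\mathcal T((-D,D)^d)$. To see this we use the de la Vallée Poussin operator from Jahn, T. Ullrich, Voigtlaender [11], writing its kernel in the classical way as a product of two Dirichlet kernels.

**Lemma 1.** *For every $f\in C(\mathbb T^d)$,*

$$\inf_{g\in\Sigma_n^\circ}\|f-g\|_{L_\infty}\le2\,\sigma_n(f;\mathcal T^d)_{L_\infty}+3\,E_{[-M,M]^d\cap\mathbb Z^d}(f;\mathcal T^d)_{L_\infty}.$$

*Proof.* Put $P=\{1,\dots,2dM\}^d$, $Q=\{1-M,\dots,D\}^d$ and

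$$v=\frac1{|P|}\Big(\sum_{\mathbf k\in Q}e_{\mathbf k}\Big)\Big(\sum_{\mathbf k\in P}e_{-\mathbf k}\Big).$$

Then $\hat v(\mathbf k)=|Q\cap(P+\mathbf k)|/|P|$ equals $1$ on $[-M,M]^d$ and vanishes outside $(-D,D)^d$. By Cauchy–Schwarz, $\|v\|_{L_1}\le\sqrt{|Q|/|P|}=(1+1/d)^{d/2}<2$. For $s\in\Sigma_n$ and $p\in\mathcal T([-M,M]^d)$ we have $v*s\in\Sigma_n^\circ$ and

$$f-v*s=v*(f-s)+(f-p)-v*(f-p).$$

Take norms, and then the infimum over $s$ and $p$. ∎

## 3 Level Sets and Recovery Guarantees

We use the decoder of [15, Definition 1], written in terms of polynomials rather than coefficient vectors.

**Definition 1.** *For $\lambda>0$ and $f\in C(\mathbb T^d)$, let $R_{m,\lambda}(f;\mathbf X)$ be any minimizer of*

$$\|u\|_{\mathcal A}+\lambda\|u-f\|_{\mathbf X}\qquad\text{over }u\in\mathcal T([-D,D]^d).\tag{3}$$

The only result we quote is Hoeffding's inequality [10]: the average $Y$ of $r$ independent random variables with values in $[-1,1]$ satisfies

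$$\mathbb P(|Y-\mathbb EY|>t)\le2\exp(-rt^2/2),\qquad t>0.\tag{4}$$

The next theorem is the entire probabilistic part of the proof.

**Theorem 1 (One-sided discretization).** *Let $(\Omega,\mu)$ be a probability space, $K\ge2$, and $\Psi$ a non-empty set of at most $K$ measurable functions $\Omega\to[-1,1]$. Let $0<\varepsilon<1$ and draw $\mathbf x^1,\dots,\mathbf x^m$ independently from $\mu$, where*

$$m\ge32\,\varepsilon^{-2}(\log(2/\varepsilon))^2\log K.\tag{5}$$

*Then, with probability at least $1-\exp(-\varepsilon^2m)$,*

$$\|h\|_{L_2(\mu)}^2\le144\big(\|h\|_{\mathbf X}^2+\varepsilon^2\big)\qquad\text{for all }h\in\operatorname{conv}\Psi.\tag{6}$$

*Proof.* Put $\Lambda=4\log(2/\varepsilon)>2$ and $t_r=\sqrt{\Lambda/r}$ for $r\in\mathbb N$.

*Step 1: Level sets of averages.* For a fixed measurable set $B$,

$$\mathbb E\,e^{-m\mu_{\mathbf X}(B)}=\big(1-(1-e^{-1})\mu(B)\big)^m\le e^{-m\mu(B)/2}.$$

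By Markov's inequality, $\mu(B)\le2\mu_{\mathbf X}(B)+2y/m$ fails with probability at most $e^{-y}$. There are at most $K^r$ averages $g=(\psi_1+\dots+\psi_r)/r$ of elements of $\Psi$. Take $y=\varepsilon^2m+2r\log K$ and note that $\sum_{r\ge1}K^{-r}\le1$. A union bound shows that, with probability at least $1-\exp(-\varepsilon^2m)$,

$$\mu(|g|>2t_r)\le2\mu_{\mathbf X}(|g|>2t_r)+2\varepsilon^2+\frac{4r\log K}m\tag{7}$$

for all $r$ and all such $g$. Fix nodes $\mathbf X$ with this property.

*Step 2: Level sets of $h$.* Write $h$ as a convex combination of $\Psi$ and draw $\psi_1,\dots,\psi_r$ independently according to its weights. At every point $\mathbf x$ their average $g$ has mean $h(\mathbf x)$. By (4), it deviates from this mean by more than $t_r$ with probability at most $2e^{-\Lambda/2}\le\varepsilon^2$. Hence

$$\mathbf 1_{\{|h|>3t_r\}}(\mathbf x)-\varepsilon^2\le\mathbb P_g\big(|g(\mathbf x)|>2t_r\big)\le\mathbf 1_{\{|h|>t_r\}}(\mathbf x)+\varepsilon^2.$$

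Taking the expectation of (7) over $g$ therefore gives

$$\mu(|h|>3t_r)\le2\mu_{\mathbf X}(|h|>t_r)+5\varepsilon^2+\frac{4r\log K}m.$$

For $0<t\le1$ choose $r=\lfloor\Lambda/t^2\rfloor\ge2$. Then $t\le t_r\le\sqrt{3/2}\,t\le4t/3$, so that

$$\mu(|h|>4t)\le2\mu_{\mathbf X}(|h|>t)+5\varepsilon^2+\frac{4\Lambda\log K}{mt^2}.\tag{8}$$

*Step 3: Integration.* We use (8) for $t\ge\varepsilon$ and the trivial bound $1$ for $t<\varepsilon$. This yields

$$\frac{\|h\|_{L_2(\mu)}^2}{16}=\int_0^12t\,\mu(|h|>4t)\,\mathrm dt\le2\|h\|_{\mathbf X}^2+6\varepsilon^2+\frac{8\Lambda\log(1/\varepsilon)\log K}m.$$

By (5) the last term is at most $\varepsilon^2$, and (6) follows. ∎

We return to the torus. In [15] the nodes are drawn from the uniform measure $\mu_G$ on the grid $G=\frac1{2D}\{0,\dots,2D\}^d$. We call a probability measure $\mu$ *admissible* if $\mu=\mu_G$ or if the $e_{\mathbf k}$, $\mathbf k\in[-D,D]^d\cap\mathbb Z^d$, are orthonormal in $L_2(\mu)$. The second case includes Lebesgue measure and the uniform measure on $\frac1{2D+1}\{0,\dots,2D\}^d$. The next lemma is needed only because the frequencies $D$ and $-D$ cannot be distinguished on $G$.

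**Lemma 2.** *Let $\mu$ be admissible and let the nodes lie in its support. If $g\in\Sigma_n^\circ$ and $h=R_{m,\lambda}(f;\mathbf X)-g$, then $\|h\|_{L_2}\le2\|h\|_{L_2(\mu)}$.*

*Proof.* In the orthonormal case the two norms agree, so let $\mu=\mu_G$. Split $[-D,D]^d\cap\mathbb Z^d$ into residue classes $\Gamma$ modulo $2D$. We claim that

$$\sum_{\mathbf k\in\Gamma}|\hat h(\mathbf k)|=\Big|\sum_{\mathbf k\in\Gamma}\hat h(\mathbf k)\Big|.$$

A class with more than one element lies on the boundary of the cube, where $h$ has the same coefficients as the minimizer of (3). If the claim failed, moving the sum of these coefficients to one frequency of $\Gamma$ would decrease the Wiener norm of the minimizer without changing its values on $G$. This is impossible.

Let $\mu_0$ be the uniform measure on $\frac1{2D}\{0,\dots,2D-1\}^d$. The claim and the discrete Parseval identity give

$$\|h\|_{L_2}^2\le\sum_\Gamma\Big|\sum_{\mathbf k\in\Gamma}\hat h(\mathbf k)\Big|^2=\|h\|_{L_2(\mu_0)}^2.$$

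Finally, $\mu_0\le(1+\frac1{2D})^d\mu_G\le2\mu_G$ because $D\ge d$. ∎

**Theorem 2.** *There is a universal constant $\alpha>0$ with the following property. Let $\lambda=100\sqrt n$ and draw*

$$m\ge\alpha\cdot d\cdot n\cdot(\log(n+1))^2\cdot\log(D+1)\tag{9}$$

*nodes independently from an admissible measure $\mu$. Then, with probability at least $1-N^{-\log(n+1)}$,*

$$\|R_{m,\lambda}(f;\mathbf X)-g\|_{L_q}\le400\,n^{1/2-1/q}\|f-g\|_{\mathbf X}$$

*for all $f\in C(\mathbb T^d)$, $g\in\Sigma_n^\circ$ and $2\le q\le\infty$.*

*Proof.* We apply Theorem 1 with $\varepsilon=1/(200\sqrt n)$, $K=4N$ and

$$\Psi=\{\pm\operatorname{Re}e_{\mathbf k},\ \pm\operatorname{Im}e_{\mathbf k}:\mathbf k\in[-D,D]^d\cap\mathbb Z^d\}.$$

We have $\frac12\log(n+1)\le\log(2/\varepsilon)\le9\log(n+1)$ and $\log K\le3d\log(D+1)$. Thus (9) implies (5) for a universal $\alpha$. In turn, (5) gives $\varepsilon^2m\ge\log(n+1)\log N$, so (6) holds with the stated probability.

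For $h\in\mathcal T([-D,D]^d)$, both $\operatorname{Re}h$ and $\operatorname{Im}h$ lie in $\sqrt2\,\|h\|_{\mathcal A}\operatorname{conv}\Psi$. Adding the two rescaled instances of (6), we get

$$\|h\|_{L_2(\mu)}^2\le144\big(\|h\|_{\mathbf X}^2+4\varepsilon^2\|h\|_{\mathcal A}^2\big).$$

Hence $\|h\|_{L_2(\mu)}\le12\|h\|_{\mathbf X}+24\varepsilon\|h\|_{\mathcal A}$, which implies (2).

Now let $h=R_{m,\lambda}(f;\mathbf X)-g$, $\eta=\|f-g\|_{\mathbf X}$ and $T=\|h\|_{\mathcal A}+\lambda\|h\|_{\mathbf X}$. Comparing the minimizer $g+h$ of (3) with $g$ gives

$$\|g+h\|_{\mathcal A}+\lambda(\|h\|_{\mathbf X}-\eta)\le\|g\|_{\mathcal A}+\lambda\eta.$$

The support $S$ of $\hat g$ has at most $n$ elements, so

$$\|g+h\|_{\mathcal A}-\|g\|_{\mathcal A}\ge\|h\|_{\mathcal A}-2\sum_{\mathbf k\in S}|\hat h(\mathbf k)|\ge\|h\|_{\mathcal A}-2\sqrt n\,\|h\|_{L_2}.$$

These two estimates bound $T$ from above, while Lemma 2 and (2) bound it from below:

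$$4\sqrt n\,\|h\|_{L_2}\le T\le2\sqrt n\,\|h\|_{L_2}+2\lambda\eta.$$

Consequently $\|h\|_{L_2}\le100\,\eta$ and $\|h\|_{L_\infty}\le\|h\|_{\mathcal A}\le T\le400\sqrt n\,\eta$. We conclude with $\|h\|_{L_q}\le\|h\|_{L_2}^{2/q}\|h\|_{L_\infty}^{1-2/q}$. ∎

For $\mu=\mu_G$ the following statement is [15, Theorem 3].

**Theorem 3.** *There are universal constants $C,\alpha,\kappa,\gamma>0$ with the following property. Let $d,M,n\in\mathbb N$, $D=(2d+1)M$, $N=(2D+1)^d$ and $\lambda=\kappa\sqrt n$. Draw $m$ nodes independently from an admissible measure, where $m$ satisfies (9). Then, with probability at least $1-N^{-\gamma\log(n+1)}$, the approximant $R_{m,\lambda}(f;\mathbf X)\in\mathcal T([-D,D]^d)$ satisfies*

$$\|f-R_{m,\lambda}(f;\mathbf X)\|_{L_q}\le Cn^{1/2-1/q}\Big(\sigma_n(f;\mathcal T^d)_{L_\infty}+E_{[-M,M]^d\cap\mathbb Z^d}(f;\mathcal T^d)_{L_\infty}\Big)$$

*simultaneously for all $f\in C(\mathbb T^d)$ and $2\le q\le\infty$.*

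*Proof.* Take $\kappa=100$, $\gamma=1$ and $\alpha$ from Theorem 2. On the event of that theorem, the triangle inequality gives

$$\|f-R_{m,\lambda}(f;\mathbf X)\|_{L_q}\le401\,n^{1/2-1/q}\|f-g\|_{L_\infty}\qquad\text{for all }g\in\Sigma_n^\circ.$$

Lemma 1 yields the assertion with $C=1203$. ∎

## 4 Saving a Logarithm

One logarithm in (5) comes from the integral $\int_\varepsilon^1\mathrm dt/t$, to which all dyadic levels contribute equally. Burstein, Iosevich, Krause [6] showed that approximants built from exponential weights can share one budget across all levels. We follow their plan, including the use of a second sample, but obtain the approximants in a different way.

### 4.1 One Budget for All Levels

Let $\Psi$ be as in Theorem 1 and fix $\mathbf x^1,\dots,\mathbf x^{2m}\in\Omega$. For $\mathbf b\in\mathbb R^{2m}$ put

$$w_{\mathbf b}(\psi)=\exp\Big(\sum_{i=1}^{2m}b_i\psi(\mathbf x^i)\Big),\qquad Z(\mathbf b)=\sum_{\psi\in\Psi}w_{\mathbf b}(\psi),\qquad g_{\mathbf b}=\frac1{Z(\mathbf b)}\sum_{\psi\in\Psi}w_{\mathbf b}(\psi)\,\psi.$$

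The function $g_{\mathbf b}$ depends only on $\mathbf b$ and on the nodes $\mathbf x^i$ with $b_i\ne0$.

**Lemma 3.** *For every $h\in\operatorname{conv}\Psi$ there are $\mathbf a^1,\mathbf a^2,\ldots\in\mathbb Z^{2m}$ such that*

$$\max_{i\le2m}|h(\mathbf x^i)-g_{2^{-j}\mathbf a^j}(\mathbf x^i)|\le2^{-j}\quad(j\in\mathbb N),\qquad\sum_{j\ge1}4^{-j}\|\mathbf a^j\|_{\ell_1}\le4\log K.$$

*Proof.* Let $F(\mathbf b)=\log Z(\mathbf b)-\sum_ib_ih(\mathbf x^i)$. Then $F(\mathbf 0)\le\log K$, and $F\ge0$ because $h\in\operatorname{conv}\Psi$. We have $\partial_iF(\mathbf b)=g_{\mathbf b}(\mathbf x^i)-h(\mathbf x^i)$. Moreover $\partial_i^2F\le1$, since it is the variance of $\psi(\mathbf x^i)$ under the weights $w_{\mathbf b}/Z(\mathbf b)$.

For $t=2^{-j}$, let $t\mathbf a^j$ attain the minimum

$$\Phi_j=\min_{\mathbf b\in t\mathbb Z^{2m}}\Big(F(\mathbf b)+\frac t2\|\mathbf b\|_{\ell_1}\Big)\in[0,\log K].$$

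Changing its $i$-th coordinate by $\pm t$ cannot decrease the objective. By Taylor's formula,

$$0\le\pm t\,\partial_iF(t\mathbf a^j)+t^2/2+t^2/2,$$

which is the first assertion. The point $t\mathbf a^j$ also competes at level $j+1$, where the penalty is halved. Hence $\Phi_{j+1}\le\Phi_j-\frac14\,4^{-j}\|\mathbf a^j\|_{\ell_1}$, and summing over $j$ gives the second assertion. ∎

*Remark 1 (Related arguments).* Exponential weights were used for uniform covering bounds by Zhang [19]. The objective above is a lattice version of $\ell_1$-regularized maximum entropy estimation [7], and the telescoping of penalized minima resembles van Handel's interpolation method [8]. A penalized integer minimization also appears in recent work on sampling discretization in subspaces [20].

### 4.2 Recovery from Fewer Samples

**Theorem 4.** *Theorem 1 remains true if (5) is replaced by*

$$m\ge48\,\varepsilon^{-2}\log(2/\varepsilon)\log K.\tag{10}$$

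*Proof.* Let $\mathbf X'=(\mathbf x^{m+1},\dots,\mathbf x^{2m})$ be an independent copy of $\mathbf X$, and let again $\Lambda=4\log(2/\varepsilon)$. For $j\in\mathbb N$ and $\mathbf a\in\mathbb Z^{2m}$ put

$$B_{j,\mathbf a}=\{|g_{2^{-j}\mathbf a}|>2^{1-j}\},\qquad\Delta_{j,\mathbf a}=\frac13\sum_{i=1}^m\Big(\mathbf 1_{B_{j,\mathbf a}}(\mathbf x^{m+i})-2\cdot\mathbf 1_{B_{j,\mathbf a}}(\mathbf x^i)\Big).$$

Fix $j$ and $\mathbf a$. As in sample compression [14], condition on the pairs $(\mathbf x^i,\mathbf x^{m+i})$ with $(a_i,a_{m+i})\ne(0,0)$. This fixes $B_{j,\mathbf a}$ and its measure $p=\mu(B_{j,\mathbf a})$. There are at most $\|\mathbf a\|_{\ell_1}$ such pairs, and each contributes a factor of at most $e^{1/3}$ to $\exp(\Delta_{j,\mathbf a})$. The other pairs contribute independent factors with mean

$$\big(1+(e^{1/3}-1)p\big)\big(1-(1-e^{-2/3})p\big)\le(1+0.4p)(1-0.4p)\le1.$$

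Thus $\mathbb E\exp(\Delta_{j,\mathbf a})\le\exp(\|\mathbf a\|_{\ell_1}/3)$. With the weights $\omega_j=3\cdot4^{-j}$, which sum to one, define

$$W=\sum_{j\ge1}\omega_j\sum_{\mathbf a\in\mathbb Z^{2m}}\exp\big(\Delta_{j,\mathbf a}-\Lambda\|\mathbf a\|_{\ell_1}\big).$$

Since $\theta:=e^{1/3-\Lambda}\le\varepsilon^2/8$, we obtain

$$\mathbb EW\le\Big(\sum_{l\in\mathbb Z}\theta^{|l|}\Big)^{2m}\le(1+4\theta)^{2m}\le\exp(\varepsilon^2m).\tag{11}$$

Given $h\in\operatorname{conv}\Psi$, take the $\mathbf a^j$ from Lemma 3. At each of the $2m$ nodes, $|h|>3\cdot2^{-j}$ implies membership in $B_{j,\mathbf a^j}$, which in turn implies $|h|>2^{-j}$. For $0\le s\le1$ we have $s^2\le\sum_{j:\,2^{-j}<s}\omega_j\le4s^2$. Therefore

$$\frac{h^2}9\le\sum_{j\ge1}\omega_j\mathbf 1_{B_{j,\mathbf a^j}}\le4h^2\qquad\text{at all nodes.}$$

Together with Jensen's inequality and $\sum_j\omega_j\|\mathbf a^j\|_{\ell_1}\le12\log K$, this gives

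$$\frac m{27}\big(\|h\|_{\mathbf X'}^2-72\|h\|_{\mathbf X}^2\big)\le\sum_{j\ge1}\omega_j\Delta_{j,\mathbf a^j}\le\log W+12\Lambda\log K.$$

The outer inequality holds for all $h$, $\mathbf X$ and $\mathbf X'$, and $W$ does not depend on $h$. Averaging it over $\mathbf X'$ and using Jensen's inequality and (10), we get

$$\frac m{27}\big(\|h\|_{L_2(\mu)}^2-72\|h\|_{\mathbf X}^2\big)\le\log\mathbb E_{\mathbf X'}W+\varepsilon^2m.$$

By (11) and Markov's inequality, $\mathbb E_{\mathbf X'}W\le\exp(2\varepsilon^2m)$ with probability at least $1-\exp(-\varepsilon^2m)$. On this event $\|h\|_{L_2(\mu)}^2\le72\|h\|_{\mathbf X}^2+81\varepsilon^2$ for all $h\in\operatorname{conv}\Psi$, which implies (6). ∎

**Corollary 1.** *With a suitable universal $\alpha$, Theorems 2 and 3 hold already for*

$$m\ge\alpha\cdot d\cdot n\cdot\log(n+1)\cdot\log(D+1).$$

*Proof.* For the values of $\varepsilon$ and $K$ in the proof of Theorem 2, this condition implies (10), and (10) implies $\varepsilon^2m\ge\log(n+1)\log N$. Use Theorem 4 in place of Theorem 1. The rest of the argument is unchanged. ∎

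*Remark 2 (Mixed smoothness).* In the applications to mixed Wiener and Sobolev classes in [15, Corollaries 2–4], the parameter $M$ grows like a power of $n$. By Corollary 1, the sample size of order $n(\log(n+1))^3$ in those bounds can be lowered to $n(\log(n+1))^2$.

*Remark 3 (Comparison to RIP results).* The estimates in [5,6,9] are two-sided with small distortion, and [6] has $\log(2eN/n)$ in place of $\log N$. Theorems 1 and 4 give only the lower estimate up to a constant factor, which is all that (1) requires.
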